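\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wh}{\widehat}

\title{An Elementary Proof for Sparse Clustering of Non-spherical Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider clustering under a balanced mixture of two high-dimensional Gaussians with an unknown common covariance and a sparse discriminant direction. Azizyan, Singh and Wasserman showed that this can be done efficiently with a sample size polynomial in the sparsity and logarithmic in the dimension. Their proof rests on the Hardt--Price theorem on learning general two-component mixtures. We give a short, self-contained proof in which the Hardt--Price algorithm is replaced by an explicit formula. The formula comes from the double angle identity for the cosine, and its analysis needs only Hoeffding's inequality. The linear program, its tuning parameter and the misclustering bound are unchanged. The same proof lowers the dependence of the sample size on the sparsity $s$ from $s^6$ to $s^4$.
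\end{abstract}

\section{Introduction}

Sparsity makes it possible to classify well with far fewer observations than features. Without labels the relevant features are harder to find, because they may be invisible one at a time. For instance, take two Gaussians in the plane with correlated coordinates and with means that differ only in $x_2$. The best clustering uses $x_1$, although the law of $x_1$ is a single Gaussian.

Azizyan, Singh and Wasserman \cite{asw} gave an efficient method that handles such features. It estimates the mixture parameters entry by entry and passes them to the linear program of Cai and Liu \cite{cailiu}. Their main result, Corollary~3 of \cite{asw}, bounds the resulting misclustering rate. The hard part is the entrywise estimation, which they import from Hardt and Price \cite{hp}.

In the model of \cite{asw}, this step has a closed-form solution. Let $\Sigma$ be the common covariance and $\Delta$ half the difference of the means. The characteristic function of the mixture has modulus $g(u)=e^{-u^\top\Sigma u/2}|\cos(u^\top\Delta)|$. Since $\cos 2x=\cos^4x-\sin^4x$,
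\begin{equation}
\frac{g(2u)}{g(u)^4}=1-\tan^4(u^\top\Delta)\qquad\text{whenever } |u^\top\Delta|\le\pi/4 .
\label{eq:key}
\end{equation}
The unknown covariance has cancelled, and $g$ is estimated by averaging bounded variables.

\medskip\noindent{\bf Related work.}
Hardt and Price \cite{hp} allow unequal weights and covariances, and their proof is correspondingly involved. It uses six moments and separates three parameter regimes. It controls the common root of two polynomials of degree nine by a compactness argument based on the identifiability theorem of \cite{kmv}. It then reaches higher dimensions through a net search with random projections. We keep two of their ideas: working with low-dimensional marginals, and aligning the labels through one anchor coordinate.

Fitting normal mixtures through empirical transforms is an old idea \cite{qr}; see \cite{lz} for a recent Fourier method. The closest estimator to ours is that of Belomestny, Trabs and Tsybakov \cite{btt}. In a deconvolution model, they recover covariance entries from the modulus of the empirical characteristic function along pairs of coordinates, and we borrow this device. They suppress the non-Gaussian factor by taking large frequencies, which gives logarithmic rates. Here \eqref{eq:key} determines that factor exactly at a fixed frequency. The relation $g(2u)=g(u)^4$ for a single Gaussian is familiar from the Kac--Bernstein characterization of the normal law.

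Identity \eqref{eq:key} is a bounded substitute for the fourth cumulant. Kurtosis and other moment statistics were used for detection in sparse mixtures in \cite{vac}. The parameter rates we obtain, $n^{-1/8}$ for the means and $n^{-1/4}$ for the covariance, were found in one dimension by Wu and Yang \cite{wy} through moment comparison. Bui \cite{bui} extends them to Euclidean and operator norms, with polynomial dependence on the dimension and no restriction on computation. Cai, Ma and Zhang \cite{chime} obtain faster, minimax optimal clustering rates from a penalized EM algorithm, given sufficient separation and a good initialization.

Our analysis of the linear program is a condensed form of the argument in \cite{cailiu,asw}. The cone argument for feature selection is standard \cite{brt}. Both are proved in full below.

\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item We prove the misclustering bound of \cite{asw} under the same assumptions, without using any theorem on mixture learning. Only the first stage of the method changes, and it needs no input beyond what the tuning parameter of \cite{asw} already requires. The rest of the proof applies to any first stage of the same accuracy, including that of \cite{hp}.
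\item The same argument improves the exponents $1/6$ and $1/12$ in the bound to $1/4$ and $1/8$.
\item We recover the relevant features under the signal strength condition of \cite{asw}. The error bound in Theorem~4 of \cite{asw} needs a corrected constant, as we show by an example.
\end{itemize}

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:method} describes the method. All proofs are in Section~\ref{sec:results}, and Section~\ref{sec:concl} discusses what remains open.

\section{Problem Setup and Assumptions}
\label{sec:setup}

The setting is that of \cite{asw}. For vectors and matrices alike, $\|\cdot\|_\infty$ is the largest absolute entry. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $t_+=\max(t,0)$.

\begin{itemize}
\item[A1)] \emph{Data generating model:} $X_1,\dots,X_n\in\RR^d$, $n\ge2$, are independent with law $\frac12\mathcal N(\mu_1,\Sigma)+\frac12\mathcal N(\mu_2,\Sigma)$, where $\Sigma$ is positive definite.
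\end{itemize}
Put
\[
\mu_0=\frac{\mu_1+\mu_2}{2},\qquad \Delta=\frac{\mu_1-\mu_2}{2},\qquad \beta=\Sigma^{-1}\Delta,\qquad \rho=\Delta^\top\beta=\beta^\top\Sigma\beta .
\]
Let $X$ be a fresh observation with latent label $Y\in\{1,2\}$. The overlap of a rule $\psi:\RR^d\to\{1,2\}$ is
\[
\Upsilon(\psi)=\min\{\PP(\psi(X)\ne Y),\ \PP(\psi(X)=Y)\}\le\tfrac12 .
\]
It is smallest for the Bayes rule, which outputs $1$ when $(x-\mu_0)^\top\beta>0$ and has overlap $\Phi(-\sqrt\rho)$. The error of $\psi$ is $L(\psi)=\Upsilon(\psi)-\Phi(-\sqrt\rho)$. We assume $\rho>0$, since otherwise $L$ vanishes identically. Relabeling the components negates $\Delta$ and $\beta$ and leaves $L$ unchanged.

\begin{itemize}
\item[A2)] \emph{Sparsity of relevant features:} The support $S$ of $\beta$ has at most $s$ elements.
\item[A3)] \emph{Restricted eigenvalue property:} There is $\eta>0$ such that $\|\Sigma v\|_2\ge\eta\|v\|_2$ whenever $\|v_{J^c}\|_1\le\|v_J\|_1$ for some set $J$ of at most $s$ coordinates.
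\end{itemize}
As in Corollary~3 of \cite{asw}, we are given bounds
\begin{equation}
\|\mu_1-\mu_2\|_\infty^2\le D,\qquad \|\Sigma\|_2\le D_0 .
\label{eq:scale}
\end{equation}
For a failure probability $\delta\in(0,1)$, we abbreviate
\[
\gamma=\frac{\log(dn/\delta)}{n},\qquad V=D+D_0,\qquad \tau=100V\gamma^{1/4},\qquad B=\frac{\sqrt{D_0s\rho}}{\eta}.
\]
The last assumption is used only for feature selection.
\begin{itemize}
\item[A4)] \emph{Signal strength:} $d\ge2$ and $\min_{j\in S}|\beta_j|\ge C's\,((\log d)/n)^{1/6}$.
\end{itemize}

\section{Proposed Method}
\label{sec:method}

The method has three stages, of which the last two come from \cite{asw}.
\begin{enumerate}
\item Compute $\wh\mu_0,\wh\Delta,\wh\Sigma$ by Algorithm \textsc{GMFitDoubling} below.
\item For a tuning parameter $\lambda>0$, take
\begin{equation}
\wh\beta\in\operatorname*{argmin}_{v\in\RR^d}\bigl\{\|v\|_1:\ \|\wh\Sigma v-\wh\Delta\|_\infty\le\lambda\bigr\},
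\label{eq:lp}
\end{equation}
with $\wh\beta=0$ if the program is infeasible. The rule $\wh\psi_\lambda$ outputs $1$ when $(x-\wh\mu_0)^\top\wh\beta>0$, and $2$ otherwise.
\item For a constant $c>0$, select the features $\wh S=\{j:|\wh\beta_j|>c\lambda\sqrt s\}$.
\end{enumerate}

\subsection{Algorithm \textsc{GMFitDoubling}}

\textbf{Input:} $X_1,\dots,X_n$, $V$ and $\delta$.
\begin{enumerate}
\item Let $\wh\mu_0$ be the sample mean, and let $\wh g(u)=\bigl|\frac1n\sum_{m=1}^n\exp(\mathrm i\,u^\top X_m)\bigr|$.
\item Let $e_1,\dots,e_d$ be the standard basis. At each frequency $u=u_{jk}^\pm=(e_j\pm e_k)/(2\sqrt V)$, $1\le j,k\le d$, compute
\[
p=\max\{\wh g(u),\tfrac12\},\qquad T=\sqrt{\bigl(1-\wh g(2u)/p^4\bigr)_+},
\]
\[
F(u)=\bigl(\arctan\sqrt T\bigr)^2,\qquad G(u)=-\log\bigl(p^2(1+T)\bigr).
\]
\item Set $M_{jk}=V\bigl(F(u_{jk}^+)-F(u_{jk}^-)\bigr)$ and $\wh\Sigma_{jk}=V\bigl(G(u_{jk}^+)-G(u_{jk}^-)\bigr)$.
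\item Choose $k$ to maximize $M_{kk}$, and set $\wh\Delta_j=M_{jk}/\sqrt{M_{kk}+\tau}$ for every $j$.
\end{enumerate}
The diagonal of $M$ is nonnegative because $F(0)=0$, so the last step is well defined. The algorithm takes $O(nd^2)$ arithmetic operations and evaluations of elementary functions.

\section{Main Result}
\label{sec:results}

Call estimates $\wh\mu_0,\wh\Delta,\wh\Sigma$ \emph{$\epsilon$-accurate} if, for one of the two labelings of the components,
\[
\max\bigl(\|\wh\mu_0-\mu_0\|_\infty^2,\ \|\wh\Delta-\Delta\|_\infty^2,\ \|\wh\Sigma-\Sigma\|_\infty\bigr)\le\epsilon .
\]
We always work in such a labeling. We first show that accurate estimates give a good clustering, however they were obtained.

\begin{proposition}
\label{prop:lp}
Assume (A1), and let the estimates be $\epsilon$-accurate. Put $b=\|\beta\|_1$ and $\xi=\epsilon b+\sqrt\epsilon$, and suppose $\xi\le\lambda$. Then for any $\epsilon_1\ge(\lambda+\xi+\sqrt\epsilon)b$ and $\epsilon_2\ge2(\lambda+\xi)b$,
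\[
L(\wh\psi_\lambda)\le\phi(z_+)\,\frac{\epsilon_1+\epsilon_2}{\sqrt\rho},\qquad\text{where } z=\frac{\rho-\epsilon_1}{\sqrt{\rho+\epsilon_2}} .
\]
\end{proposition}

The admissible choice $\epsilon_1=(2\lambda+3\sqrt\epsilon)b$, $\epsilon_2=(3\lambda+\xi+2\sqrt\epsilon)b$ gives Proposition~1 of \cite{asw}.

\begin{proof}
On the ball $\|v\|_1\le b$, the vectors $\wh\Sigma v-\wh\Delta$ and $\Sigma v-\Delta=\Sigma(v-\beta)$ differ by at most $\xi$ in each coordinate. Hence $\beta$ is feasible in \eqref{eq:lp}, so $\wh\beta$ also lies in this ball. With $h=\wh\beta-\beta$ we get
\begin{equation}
\|\wh\beta\|_1\le b,\qquad \|\Sigma h\|_\infty\le\lambda+\xi .
\label{eq:basic}
\end{equation}
Given the sample and $Y$, the signed score $W=(-1)^{Y-1}(X-\wh\mu_0)^\top\wh\beta$ is Gaussian. By \eqref{eq:basic} and H\"older's inequality, its mean and variance are, respectively,
\[
\rho+\beta^\top\Sigma h\pm(\mu_0-\wh\mu_0)^\top\wh\beta\ \ge\ \rho-\epsilon_1,
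\qquad
\rho+(\wh\beta+\beta)^\top\Sigma h\ \le\ \rho+\epsilon_2 .
\]
A mistake requires $W\le0$, so the overlap is at most $\Phi(-z)$ if $z>0$. It is at most $\Phi(0)$ in any case. Since $z_+\le\sqrt\rho$,
\[
L(\wh\psi_\lambda)\le\Phi(-z_+)-\Phi(-\sqrt\rho)\le\phi(z_+)(\sqrt\rho-z).
\]
Finally, $z=\sqrt{\rho+\epsilon_2}-(\epsilon_1+\epsilon_2)/\sqrt{\rho+\epsilon_2}\ge\sqrt\rho-(\epsilon_1+\epsilon_2)/\sqrt\rho$.
\end{proof}

The next result takes the place of the Hardt--Price theorem.

\begin{theorem}
\label{thm:fit}
Assume (A1), \eqref{eq:scale} and $\gamma\le1$. With probability at least $1-\delta$, the output of \textsc{GMFitDoubling} satisfies, for one of the two labelings,
\[
\|\wh\mu_0-\mu_0\|_\infty^2\le\tau,\qquad
\|\wh\Sigma-\Sigma\|_\infty\le\tau,\qquad
\|\wh\Delta-\Delta\|_\infty\le\frac{3\tau}{\max(\sqrt\tau,\|\Delta\|_\infty)} .
\]
In particular, it is $9\tau$-accurate.
\end{theorem}

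\begin{proof}
\emph{The formulas are exact in the population.} The vector $X$ is the sum of $\mu_0$, a random sign times $\Delta$, and independent $\mathcal N(0,\Sigma)$ noise. Therefore
\[
g(u):=|\EE\exp(\mathrm i\,u^\top X)|=e^{-u^\top\Sigma u/2}\,|\cos(u^\top\Delta)| .
\]
Fix $u=u_{jk}^\pm$ and put $x=u^\top\Delta$. By \eqref{eq:scale}, $|x|\le\frac12$ and $u^\top\Sigma u\le1$. So $g(u)\ge e^{-1/2}\cos\frac12>\frac12$, and
\[
1-\frac{g(2u)}{g(u)^4}=1-\frac{\cos2x}{\cos^4x}=\tan^4x,\qquad g(u)^2(1+\tan^2x)=e^{-u^\top\Sigma u}.
\]
Thus, with $g$ in place of $\wh g$, step 2 would return $T=\tan^2x$, $F(u)=x^2$ and $G(u)=u^\top\Sigma u$. By polarization, step 3 would return $\Delta\Delta^\top$ and $\Sigma$.

\emph{Sampling error.} Consider the variables $\cos(v^\top X)$ and $\sin(v^\top X)$ for $v\in\{u_{jk}^\pm,2u_{jk}^\pm\}$, together with the coordinates of $X/\sqrt V$. There are at most $9d^2$ of them. Each such variable $Z$ satisfies $\EE e^{t(Z-\EE Z)}\le e^{t^2/2}$ for all real $t$. For the sines and cosines this is Hoeffding's lemma for variables in $[-1,1]$ \cite{hoeffding}. For the coordinates it follows from $\cosh y\le e^{y^2/2}$ and $\Delta_j^2+\Sigma_{jj}\le V$. By the Chernoff and union bounds, all their sample means are within $3\sqrt\gamma$ of their expectations, except with probability
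\[
18d^2e^{-9n\gamma/2}=18d^2\Bigl(\frac{\delta}{dn}\Bigr)^{9/2}\le\delta .
\]
On the good event, $\|\wh\mu_0-\mu_0\|_\infty^2\le9V\gamma\le\tau$, and both $|p-g(u)|$ and $|\wh g(2u)-g(2u)|$ are at most $3\sqrt{2\gamma}\le5\sqrt\gamma$.

\emph{Stability.} On $[\frac12,1]\times[0,1]$, the partial derivatives of $(p,y)\mapsto y/p^4$ are bounded in absolute value by $128$ and $16$. Hence $|T^2-\tan^4x|\le720\sqrt\gamma$, and so $|T-\tan^2x|\le27\gamma^{1/4}$. The functions $(\arctan\sqrt t)^2$ and $\log(1+t)$ are $1$-Lipschitz on $t\ge0$, and $\log p^2$ is $4$-Lipschitz on $p\ge\frac12$. So the errors in $F(u)$ and $G(u)$ are at most $27\gamma^{1/4}+20\sqrt\gamma\le50\gamma^{1/4}$, which gives
\[
\|M-\Delta\Delta^\top\|_\infty\le\tau,\qquad\|\wh\Sigma-\Sigma\|_\infty\le\tau .
\]

\emph{From $M$ to $\Delta$.} Let $k$ be the index chosen in step 4, and label the components so that $\Delta_k\ge0$. Put $a=\sqrt{M_{kk}+\tau}$. The choice of $k$ gives $a\ge\max(\sqrt\tau,\|\Delta\|_\infty)$, and $0\le a-\Delta_k\le(a^2-\Delta_k^2)/a\le2\tau/a$. For every $j$, therefore,
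\[
a\,|\wh\Delta_j-\Delta_j|\le|M_{jk}-\Delta_j\Delta_k|+|\Delta_j|(a-\Delta_k)\le3\tau .\qedhere
\]
\end{proof}

Together, the two results give the misclustering bound. The case $\alpha=1/6$ is the bound in Corollary~3 of \cite{asw}, with the same form of $\lambda$.

\begin{corollary}
\label{cor:main}
Assume (A1)--(A3) and \eqref{eq:scale}. Let $0<\alpha\le1/4$ and $c_1=900V$, and set $\epsilon=c_1\gamma^\alpha$ and $\lambda=\epsilon B+\sqrt\epsilon$. With probability at least $1-\delta$,
\begin{equation}
L(\wh\psi_\lambda)\le C_0\,\phi\Bigl(\sqrt{\frac\rho6}\Bigr)
\max\left(\frac{s\sqrt\rho}{\eta^2}\Bigl(\frac{\log(dn/\delta)}n\Bigr)^{\alpha},\
\frac{\sqrt s}{\eta}\Bigl(\frac{\log(dn/\delta)}n\Bigr)^{\alpha/2}\right).
\label{eq:main}
\end{equation}
One may take $C_0=C:=16\max(c_1D_0,\sqrt{c_1D_0})$ once $n$ is large enough that
\[
\kappa:=2\bigl(\lambda+\epsilon\|\beta\|_1+\sqrt\epsilon\bigr)\|\beta\|_1\le\rho/2 ,
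\]
and $C_0=Ce^{\rho/12}$ for every $n$.
\end{corollary}

\begin{proof}
Write $R$ for the maximum in \eqref{eq:main}. By (A2), (A3) and $\Sigma^2\preceq D_0\Sigma$,
\begin{equation}
\|\beta\|_1\le\sqrt s\,\|\beta\|_2\le\sqrt s\,\|\Sigma\beta\|_2/\eta\le B .
\label{eq:B}
\end{equation}
Hence $\xi\le\lambda$ in the notation of Proposition~\ref{prop:lp}, and
\[
\frac{2\kappa}{\sqrt\rho}\le\frac{8\lambda B}{\sqrt\rho}
=8\Bigl(\frac{\epsilon D_0s\sqrt\rho}{\eta^2}+\frac{\sqrt{\epsilon D_0s}}{\eta}\Bigr)\le CR .
\]

Suppose $\kappa\le\rho/2$. Then $\epsilon\|\beta\|_1^2\le\rho\le D_0\|\beta\|_1^2$, so $\epsilon\le D_0$. This forces $\gamma\le1$, and hence $9\tau\le\epsilon$. By Theorem~\ref{thm:fit}, the estimates are $\epsilon$-accurate with probability at least $1-\delta$. Apply Proposition~\ref{prop:lp} with $\epsilon_1=\epsilon_2=\kappa$. Since $z\ge(\rho/2)/\sqrt{3\rho/2}=\sqrt{\rho/6}$, it gives $L(\wh\psi_\lambda)\le\phi(\sqrt{\rho/6})\,CR$.

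If $\kappa>\rho/2$, then every rule $\psi$ satisfies
\[
L(\psi)\le\Phi(0)-\Phi(-\sqrt\rho)\le\phi(0)\sqrt\rho\le\phi(0)\frac{2\kappa}{\sqrt\rho}\le e^{\rho/12}\phi(\sqrt{\rho/6})\,CR .\qedhere
\]
\end{proof}

\paragraph{Remark (sample size):}
Fix $\rho,\eta,D,D_0$. With $\alpha=1/6$, the bound is small when $n\gg s^6\log(dn/\delta)$, as in \cite{asw}. With $\alpha=1/4$, it is enough that $n\gg s^4\log(dn/\delta)$.

\paragraph{Remark (the constant):}
The proof in \cite{asw} has the same two cases. It first assumes that its $\epsilon_2$ is at most $\rho/2$, which implies $\kappa\le\rho/2$. It then enlarges $C_0$ to cover smaller $n$. The enlarged constant cannot depend on $D$ and $D_0$ alone. To see this, take $\Sigma=I$, $\Delta=(1,\dots,1)^\top$ and $n=s=d\to\infty$, so that $\rho=B=s$. Eventually $\lambda\ge1+\sqrt\epsilon$, and then any $\epsilon$-accurate estimates give $\wh\beta=0$. The error tends to $1/2$, while $\phi(\sqrt{\rho/6})R\to0$.

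\subsection{Recovery of relevant features}

Feature selection also follows from \eqref{eq:basic}.

\begin{theorem}
\label{thm:support}
Assume (A1)--(A3) and \eqref{eq:scale}, and let $c\ge4D_0/\eta^2$.
\begin{itemize}
\item[(a)] Under the conditions of Proposition~\ref{prop:lp},
\[
\|\wh\beta-\beta\|_\infty\le\|\wh\beta-\beta\|_2\le\frac{4D_0\lambda\sqrt s}{\eta^2}.
\]
Consequently $\wh S=S$ if $\min_{j\in S}|\beta_j|>2c\lambda\sqrt s$.
\item[(b)] Use \textsc{GMFitDoubling} and $\lambda=\tau B(1+3/\rho)$. If (A4) holds with a large enough $C'=C'(D,D_0,\eta,\rho,c,\delta)$, then $\wh S=S$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:basic}, $\|h_{S^c}\|_1\le\|\beta_S\|_1-\|\wh\beta_S\|_1\le\|h_S\|_1$. So (A3) applies to $h$, and $\|h\|_1\le2\sqrt s\,\|h\|_2$. Therefore
\[
\eta^2\|h\|_2^2\le\|\Sigma h\|_2^2\le D_0\,h^\top\Sigma h\le2D_0\lambda\|h\|_1\le4D_0\lambda\sqrt s\,\|h\|_2 .
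\]
This proves the bound. Every coordinate of $\wh\beta$ is then within $c\lambda\sqrt s$ of its target, which gives the claim about $\wh S$.

(b) Put $t=(\log d)/n$. By (A4) and \eqref{eq:B}, $C't^{1/6}\le\|\beta\|_2\le\sqrt{D_0\rho}/\eta$, so a large $C'$ makes $t$ as small as we wish. For $t\le1$ and $d\ge2$ we have $\gamma=t+\log(n/\delta)/n\le C_\delta t^{2/3}$, where $C_\delta$ depends only on $\delta$. Moreover, $\lambda\sqrt s$ equals $s\gamma^{1/4}$ times a function of $D,D_0,\eta,\rho$. For large $C'$ we thus have both $\gamma\le1$ and $2c\lambda\sqrt s<C'st^{1/6}$.

Since $\rho=\Delta^\top\beta\le\|\Delta\|_\infty B$, the event of Theorem~\ref{thm:fit} gives
\[
\|\wh\Sigma-\Sigma\|_\infty\|\beta\|_1+\|\wh\Delta-\Delta\|_\infty\le\tau B+3\tau B/\rho=\lambda .
\]
This is all that the derivation of \eqref{eq:basic} requires, with $\xi=\lambda$. The argument of (a) now applies.
\end{proof}

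\paragraph{Remark:}
Theorem~4 of \cite{asw} states the $\ell_\infty$ bound in (a) with $2/\eta$ in place of $4D_0/\eta^2$. Its proof uses $\|\Sigma h\|_2\le\sqrt s\,\|\Sigma h\|_\infty$, but $\Sigma h$ need not be sparse, and that bound can fail. For an integer $K>64$, let $d=4K^2$, $s=1$ and
\[
w=(2,1,\dots,1)^\top,\qquad\Sigma=ww^\top+K\operatorname{diag}(0,1,\dots,1),\qquad\beta=e_1,\qquad\Delta=2w .
\]
To check (A3), let $v_j=1$ and $\sum_{k\ne j}|v_k|\le1$, so that $\|v\|_2\le2$. If $j=1$, then $w^\top v\ge1$ and $\|\Sigma v\|_2\ge\|w\|_2-K\ge K$. If $j\ne1$, some $k\notin\{1,j\}$ has $|v_k|\le\frac12$. Then $(\Sigma v)_j-(\Sigma v)_k\ge K/2$, so $\|\Sigma v\|_2\ge K/4$. Thus (A3) holds with $\eta=K/8$. With exact estimates and $\lambda=4=\|\Delta\|_\infty$, the program returns $\wh\beta=0$. Its error is $1$, whereas $2\lambda\sqrt s/\eta=64/K<1$.

\section{Discussion and Open questions}
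\label{sec:concl}

The clustering guarantee of \cite{asw} does not need a general algorithm for learning mixtures. With a shared covariance, the Gaussian factor cancels when a frequency is compared with its double. With equal weights, what remains is a cosine, which can be inverted explicitly. Our argument uses both properties, so it does not replace \cite{hp} for unequal weights or covariances. It would be interesting to find an equally short treatment of those cases. As in \cite{asw}, the tuning parameter depends on population quantities, and we have not addressed a data-driven choice. We also make no claim that the power $s^4$ is optimal for efficient methods.

\end{document}
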